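\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\sG}{\mathsf G}
\newcommand{\sU}{\mathsf U}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\bf Learning Hamiltonian Systems at a Fixed Sampling Step:\\
Identifiability, Minimax Rates, and the Need for Structure Preservation}
\author{Claude}
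\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recovery of a Hamiltonian function from noisy observations of its flow is
studied for a single time step $\tau$ that does not tend to zero. On a compact
invariant region, and for all but countably many $\tau$, the time-$\tau$ map is
shown to determine the Hamiltonian up to the generator of a circle symmetry.
When this ambiguity is excluded, the inverse problem is H\"older stable for
almost every $\tau$. No integrability, ergodicity, or genericity is assumed.
For Hamiltonians supported in the region, with $d$ degrees of freedom and even
Sobolev smoothness $s\ge 6d+6$, and a step drawn once at random, a kernel
estimator converges at the rate $N^{-(s+d)/(2s+6d)}$. This rate is minimax
optimal on every surface and on suitable tori of every even dimension. The
symplectic structure is essential. From the same data, general smooth vector
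fields cannot be estimated with uniform consistency, and for $d\ge3$ those that
conserve volume and energy admit at best logarithmic rates.
\end{abstract}

\tableofcontents

\section{Introduction}

A conservative mechanical system with $d$ degrees of freedom is described by a
single function $H$ on phase space. In canonical coordinates, its motions solve
{\bf Hamilton's equations}
\[
\dot z=X_H(z)=J\nabla H(z),\qquad z\in\R^{2d},
\]
whose flow we denote by $F^H_t$. Measurements usually consist of states recorded
at regular intervals of some length $\tau$. This leads to the following inverse
problem: {\it recover $H$ from noisy observations of the map $F^H_\tau$}.

Structure-preserving methods learn the Hamiltonian, with neural networks
\cite{HNN} or with kernels, instead of an arbitrary vector field. Hu, Ortega,
and Yin \cite{HOY} gave an error analysis of a kernel method for the case in
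which $X_H$ itself is observed. Among the problems they left open are
discrete-time data, non-Euclidean phase spaces, and the relation between
symmetry and learnability. Existing nonparametric error bounds for
discrete-time data \cite{HMOV,LP,Sch} contain a term that vanishes only when
$\tau\to0$. There is a real obstruction behind this term, called {\bf aliasing}:
different vector fields can have the same time-$\tau$ map \cite{SS,Zeng}.

{\it We show that a Hamiltonian can be learned at almost every fixed step,
determine the worst-case minimax rate, and prove that polynomial rates are lost
without the symplectic structure.} The reason is that a Hamiltonian perturbation
is a scalar function, on which the flow acts unitarily. Perturbations that are
almost invisible at different frequencies are therefore almost orthogonal.
There is room for only a limited number of them among smooth functions, and
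most steps miss them all.

\paragraph{Setting and overview of the results.}
Fix an interval $I=[\tau_0,\tau_1]$ with $0<\tau_0<\tau_1$. The data are
\begin{equation}\label{data}
\mathbf Y^{(n)}=F^H_\tau(\mathbf Z^{(n)})+\boldsymbol\varepsilon^{(n)},
\qquad n=1,\dots,2N,
\end{equation}
together with $\tau\in I$ and the initial states $\mathbf Z^{(n)}$. These states
are IID with law $\mu_{\mathbf Z}$, and the noise vectors are independent of them
and IID $\mathcal N(0,\sigma^2\mathrm{Id})$, with $\sigma>0$. {\it All
observations share the same step.} We write $\PP_{H,\tau}$ for the law of the
data, and $\PP_H$ for the law obtained when $\tau$ is first drawn uniformly from
$I$. The phase space may be a symplectic manifold, and errors are measured on a
compact invariant region $M$, modulo constants.

\begin{enumerate}[leftmargin=*]
\item In Section \ref{s:alias} we classify aliasing. For each $H$ and all but
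countably many $\tau$, we have $F^G_\tau=F^H_\tau$ exactly when $G-H$ generates a
$\tau$-periodic symmetry of $H$ (Theorem \ref{t:alias}). At these steps,
identifiability holds in Euclidean space under the Nyquist condition
$\tau\|\nabla^2h\|_\infty<\pi$ on the hypothesis class. For compactly supported
Hamiltonians it holds with no bound on $\tau$.

\item In Section \ref{s:stab} we prove that, for every $H$ in an alias-free class
and almost every $\tau$,
\[
\|G-H\|_{L^2/\R}\le C\,\|F^G_\tau-F^H_\tau\|_{L^2}^{\frac{s}{s+2d}-\epsilon}
\]
for all $G$ in the class (Theorem \ref{t:stab}). On a Euclidean ball, a weaker
H\"older rate is achieved by solving one linear problem, with no numerical
integrator (Theorem \ref{t:lin}).

\item In Section \ref{s:est} we deduce that least squares trajectory fitting
converges at the rate $N^{-1/2+2d/s}$ at almost every step. For Hamiltonians
supported in $M$, one further kernel ridge regression attains
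$N^{-(s+d)/(2s+6d)}$ in $\PP_H$-probability, uniformly in $H$
(Theorem \ref{t:rate}).

\item In Section \ref{s:low} we show that this exponent is optimal when $d=1$,
and on suitable tori for every $d$ (Theorem \ref{t:low}). We then remove the
Hamiltonian hypothesis (Theorem \ref{t:sep}). The minimax error becomes bounded
below by a constant for general vector fields. If $d\ge3$, it is at least
$(\log N)^{-C}$ even for fields that conserve volume and energy.
\end{enumerate}

\paragraph{Relation to earlier work.}
The closest result is due to Hu, Mart\'in de Diego, Ortega, and Vaquero
\cite{HMOV}. They fit trajectories through a symplectic integrator and recover
an inverse modified Hamiltonian (see also \cite{DM,OO}). For analytic $H$ and
small $\tau$, this target differs from $H$ by a power of $\tau$, whose order can
be raised by extrapolation. Their rates for $H$ require $\tau\to0$. Methods that
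learn a symplectic map, such as \cite{HEH}, allow large steps but do not aim at
recovering $H$.

For general $\beta$-smooth vector fields, Sch\"otz \cite{Sch} and Sch\"otz and
Siebel \cite{SS} found the minimax risk at a prescribed step. It contains an
aliasing term $\tau^\beta$. There the field may be chosen after the step, and in
that order Hamiltonian systems are not uniformly learnable either (Example
\ref{e:res}). We show that drawing the step after the system removes the
obstruction for Hamiltonian fields, but not for general ones. The sampling
theorem of Zeng et al.\ \cite{Zeng} requires an invariant space of observables
on which the Koopman generator is bounded. Petrica and Popescu \cite{PP} treat
generic sampling times for local identification in analytic parametric models.

Several classical ideas enter the proofs. The countable exceptional set arises
as in Pugh and Shub \cite{PS}, and the Nyquist constant comes from Yorke's period
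bound \cite{Yorke}. Our eigenvalue count is modeled on Wegner's estimate
\cite{Wegner}, with $\tau$ as the random parameter. Combining a regression bound
with a stability estimate is standard in nonlinear inverse problems \cite{NGW}.
The final estimator follows Le Cam's one-step principle, and uses a kernel of
half the smoothness of the target, as in \cite{Schaback}. The tori are those of
Zehnder and Herman \cite{Zehnder,Herman}, and the logarithmic lower bound rests
on a quasimode of the kind studied by Davies \cite{Davies}.

\section{Hamiltonian flows and Koopman operators}

This section fixes the hypotheses and expresses the derivative of the map
$H\mapsto F^H_\tau$ in terms of the Koopman group.

\subsection{Phase spaces and hypothesis classes}

Let $P$ be a connected symplectic manifold of dimension $2d$ without boundary.
We embed it in some $\R^m$, where the noise in \eqref{data} is added. Let
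$M\subset P$ be a compact connected domain with smooth, possibly empty, boundary.
We denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and inner
product of $L^2(M)$ for the Liouville volume, and by $\|\cdot\|_k\ge\|\cdot\|$
the norm of the $L^2$-Sobolev space $W^k(M)$. The symbol $\ov f$ stands for
$f|_M$ minus its mean.

Fix an integer $r\ge3d+3$ and put $s=2r$. A {\bf hypothesis class} is a bounded,
weakly closed set $\C\subset W^s(P)$ of functions supported in a fixed compact
set. It is compact in $C^3$ and bounded in $C^{r+1}$. The true Hamiltonian
belongs to a subset $\C_0$ of one of two types.
\begin{description}
\item[(E)] {\it Energy regions.} $\C_0$ consists of the $h\in\C$ that are locally
constant on $\partial M$ and satisfy $|\nabla h|\ge c_0$ there, for a fixed
$c_0>0$.
\item[(S)] {\it Support in $M$.} All elements of $\C$ are supported in $M$, and
$\C_0=\C$. This includes closed phase spaces $M=P$.
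\end{description}
In both cases the flow of $H\in\C_0$ preserves $M$. After a cutoff away from $M$,
type (E) covers any smooth Hamiltonian on a compact component of a regular
sublevel set. Its competitors in $\C$ need not preserve $M$. Constants in
$\lesssim$ may depend on the objects fixed above and on $I,\mu_{\mathbf Z},\sigma$,
but not on $H$, $\tau$, or $N$.

\subsection{The linearized observation operator}

We extend vector fields from $P$ to $\R^m$ using a tubular projection and a fixed
cutoff. For $h\in\C$ and $f\in C^2$, let $T_hf(z)=v(\tau)$, where
\begin{equation}\label{var}
\dot v=DX_h(F^h_tz)\,v+X_f(F^h_tz),\qquad v(0)=0.
\end{equation}

\begin{lemma}\label{l:lin}
Let $g,h\in\C$, suppose that the flow of $h$ preserves $M$, and put
$\eta=\|\ov{g-h}\|_{C^2(M)}$. The following hold on $M$.
\begin{description}
\item[(i)] $|F^g_\tau-F^h_\tau-T_h(g-h)|\lesssim\eta^2$.
\item[(ii)] $T_hf=DF^h_\tau\,X_{A_\tau f}$, where
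$A_\tau f=\int_0^\tau f\circ F^h_t\,dt$.
\item[(iii)] If the flow of $g$ also preserves $M$, then
$|T_gf-T_hf|\lesssim\eta\|\ov f\|_{C^2(M)}$.
\end{description}
\end{lemma}

\begin{proof}
The difference $u=F^g_tz-F^h_tz$ solves
$\dot u=X_g(F^g_tz)-X_g(F^h_tz)+X_{g-h}(F^h_tz)$. Since $F^h_tz\in M$,
Gr\"onwall's inequality gives $|u|\lesssim\eta$. By Taylor's formula, $u$ solves
\eqref{var} with $f=g-h$, up to a forcing term $O(\eta^2)$. This proves (i).
Variation of constants gives
$v(\tau)=DF^h_\tau\int_0^\tau(F^h_t)^*X_f\,dt$, and
$(F^h_t)^*X_f=X_{f\circ F^h_t}$ because the flow is symplectic. This proves (ii).
For (iii), subtract the equations \eqref{var} for $g$ and $h$ and use
$|u|\lesssim\eta$.
\end{proof}

For $H\in\C_0$, the {\bf Koopman operators} $U_tf=f\circ F^H_t$ form a strongly
continuous unitary group $e^{itL}$ on $L^2(M)$, with $iLf=X_Hf$ for $f\in C^1(M)$.
Thus $A_\tau=a_\tau(L)$, where $a_\tau(\omega)=(e^{i\tau\omega}-1)/(i\omega)$. We
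measure the distance to the zeros of $a_\tau$ by
\[
\rho_\tau(\omega)=\min\big\{1,\ \dist(\tau\omega,\,2\pi\Z\setminus\{0\})\big\}.
\]

\begin{lemma}\label{l:rho}
Let $H\in\C_0$ and $t>0$.
\begin{description}
\item[(i)] $\|\rho_\tau(L)\ov f\|\lesssim\|T_Hf\|$ for all $f\in C^2(M)$.
\item[(ii)] $|\{\tau\in I:\rho_\tau(\omega)\le t\}|\le\tau_1t$ for all
$\omega\in\R$.
\item[(iii)] $\int_I\langle(1+t^{-2}\rho_\tau(L)^2)^{-1}\psi,\psi\rangle\,d\tau
\le\frac\pi2\tau_1t\|\psi\|^2$ for all $\psi\in L^2(M)$.
\end{description}
\end{lemma}

\begin{proof}
(i) The function $u=A_\tau\ov f$ has mean zero. By Poincar\'e's inequality and
Lemma \ref{l:lin}(ii),
$\|u\|^2+\|Lu\|^2\lesssim\|\nabla u\|^2\lesssim\|T_Hf\|^2$. Moreover,
\[
(1+\omega^2)|a_\tau(\omega)|^2=4(1+\omega^{-2})\sin^2(\tau\omega/2)
\gtrsim\rho_\tau(\omega)^2,
\]
as one sees by treating $|\tau\omega|\le\pi$ and $|\tau\omega|>\pi$ separately.

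(ii) We may assume $t<1$ and $\omega\neq0$. The set is covered by the intervals
of length $2t/|\omega|$ centered at $2\pi k/|\omega|$, with
$1\le k\le\tau_1|\omega|/(2\pi-1)$.

(iii) By (ii) and the layer cake formula,
$\int_I(1+t^{-2}\rho_\tau(\omega)^2)^{-1}d\tau
\le\tau_1\int_0^\infty(1+x^2/t^2)^{-1}dx$. Integrate this against the spectral
measure of $\psi$.
\end{proof}

\section{Identifiability and stability}

We first determine which Hamiltonians share a time-$\tau$ map, and then make the
answer quantitative.

\subsection{Aliasing and circle symmetries}\label{s:alias}

Call a function {\bf $\tau$-periodic} if its Hamiltonian flow preserves $M$ and
its time-$\tau$ map is the identity on $M$.

\begin{theorem}[{\bf Classification of aliases}]\label{t:alias}
For each $H\in\C_0$ there is a countable set $\mathcal R_H$, depending only on
$H|_M$, with the following property. If $\tau>0$ is not in $\mathcal R_H$ and
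$G\in\C$, then $F^G_\tau=F^H_\tau$ on $M$ if and only if $\{G,H\}=0$ on $M$ and
$G-H$ is $\tau$-periodic.
\end{theorem}

\begin{proof}
Suppose first that $\{G,H\}=0$ on $M$. Then $X_G$ is tangent to $\partial M$. This
is clear in type (S), and in type (E) it follows from $X_GH=0$. The two flows
therefore commute on $M$, and
\begin{equation}\label{comm}
F^G_t=F^H_t\circ F^{G-H}_t\quad\text{on }M.
\end{equation}
It remains to show that $F^G_\tau=F^H_\tau$ forces $\{G,H\}=0$. Let $\mathcal R_H$
consist of the numbers $2\pi k/\omega$, with $k\in\Z$ and $\omega$ a nonzero
eigenvalue of $L$. It is countable because $L^2(M)$ is separable. Conservation of
energy for $G$ gives $U_\tau G=G\circ F^G_\tau=G$. Hence the spectral measure of
$G$ is carried by $(2\pi/\tau)\Z$. No nonzero point of this set is an eigenvalue,
so $LG=0$.
\end{proof}

\begin{definition}
The class $\C$ is {\bf alias-free} if, for $G,H\in\C$ and $\tau\in I$, the
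difference $G-H$ is $\tau$-periodic only when it is constant on $M$.
\end{definition}

Every class is alias-free if $M$ has no nontrivial Hamiltonian circle action. Two
other criteria are as follows.

\begin{proposition}[{\bf Sampling theorem}]\label{p:free}
The class $\C$ is alias-free in each of these cases.
\begin{description}
\item[(i)] $P=\R^{2d}$ and $\tau_1\sup_M|\nabla^2h|_{\rm op}<\pi$ for all $h\in\C$.
\item[(ii)] All elements of $\C$ have the same first and second derivatives at
some point of $M$. This holds for every class of type {\rm(S)} with $M\ne P$.
\end{description}
\end{proposition}

\begin{proof}
Let $e=G-H$ be $\tau$-periodic. In case (i), the velocity $v$ of an orbit of $e$
in $M$ has period $\tau$ and mean zero, and $|\dot v|\le c|v|$ with
$c<2\pi/\tau$. Wirtinger's inequality forces $v=0$. In case (ii), average a
Riemannian metric over the circle action generated by $e$. The action is then
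isometric and fixes a point, where its differential is the identity. Since $M$ is
connected, the action is trivial.
\end{proof}

The constant $\pi$ is sharp, since the oscillators $(\epsilon\pm\pi/\tau)|z|^2/2$
have the same time-$\tau$ map for every $\epsilon$. The exceptional steps cannot
be avoided either.

\begin{example}[{\bf Resonant steps}]\label{e:res}
Let $H=\omega|z|^2/2$ on a ball in $\mathbb C^d$, and let $\tau\omega=2\pi k/n$.
Let $\Psi$ be a short-time map of the Hamiltonian
$\chi(|z|^2)\operatorname{Re}z_1^n$, cut off inside the ball. It commutes with
$F^H_\tau$, so $H\circ\Psi\neq H$ has the same time-$\tau$ map as $H$. Thus the
exceptional steps can be dense. Taking $\omega=2\pi/(n\tau)$ with $n$ large also
shows that, at a prescribed step, no estimator is uniformly consistent on a
Sobolev ball. This is why uniform rates are stated under $\PP_H$.
\end{example}

\subsection{H\"older stability at almost every step}\label{s:stab}

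For $t,R>0$, let $n_\tau(t,R)$ be the largest dimension of a subspace of $W^r(M)$
on which
\[
\|\rho_\tau(L)f\|\le t\|f\|\qquad\text{and}\qquad\|f\|_r\le R^r\|f\|.
\]
It counts the smooth perturbations that are almost invisible at the step $\tau$.

\begin{proposition}[{\bf Wegner estimate}]\label{p:weg}
For each $H\in\C_0$ there is a measurable function $\mathcal W$ such that
$n_\tau(t,R)\le\mathcal W_\tau(t,R)$ and
$\int_I\mathcal W_\tau(t,R)\,d\tau\lesssim tR^{2d}$.
\end{proposition}

\begin{proof}
Let $u_1,\dots,u_D$ be the $L^2$-orthonormal singular vectors of the embedding
$W^r(M)\to L^2(M)$ whose singular values exceed $R^{-r}/4$. By Lemma
\ref{l:sob}(ii), $D\lesssim R^{2d}$. Let $\Pi$ be the projection onto their span,
and let $E_\tau$ be the spectral projection of $L$ onto $\{\rho_\tau\le4t\}$. If
$f$ satisfies the two inequalities above, then $\|f-\Pi f\|\le\|f\|/4$ and
$\|f-E_\tau f\|\le\|f\|/4$. Hence $\|E_\tau\Pi f\|\ge\|f\|/2$. Summing over an
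orthonormal basis of the subspace gives
\[
n_\tau(t,R)\le4\|E_\tau\Pi\|_{\rm HS}^2
=4\sum_{j\le D}\|E_\tau u_j\|^2=:\mathcal W_\tau(t,R).
\]
By Lemma \ref{l:rho}(ii), $\int_I\|E_\tau u_j\|^2d\tau\le4\tau_1t$ for each $j$.
\end{proof}

Fix $\ell\in(2d,2d+1]$. We call $\tau$ {\bf $\gamma$-Diophantine} for $H$ if
\begin{equation}\label{dio}
\|T_Hf\|\ge\gamma\|f\|\big(\|f\|/\|f\|_r\big)^{\ell/r}
\quad\text{for all nonzero $f\in W^r(M)$ of mean zero.}
\end{equation}

\begin{theorem}[{\bf H\"older stability}]\label{t:stab}
Let $\gamma>0$.
\begin{description}
\item[(i)] For each $H\in\C_0$, the steps in $I$ that are not $\gamma$-Diophantine
have measure $\lesssim\gamma$.
\item[(ii)] If $\C$ is alias-free, there is a constant $C_\gamma$ such that
\[
\|\ov{G-H}\|\le C_\gamma\|F^G_\tau-F^H_\tau\|^{s/(s+\ell)}
\]
for all $H\in\C_0$, all $G\in\C$, and all $\tau\in I$ that are
$\gamma$-Diophantine for $H$.
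\end{description}
\end{theorem}

\begin{proof}
(i) Put $t_k=C_1\gamma2^{-k\ell}$. Since $\ell>2d$, Proposition \ref{p:weg} shows
that $n_\tau(t_k,2^k)=0$ for all $k\ge0$, outside a set of measure
$\lesssim C_1\gamma$. Given $f\ne0$ of mean zero, choose the least $k\ge0$ with
$\|f\|_r\le2^{kr}\|f\|$. Then $2^k\le2(\|f\|_r/\|f\|)^{1/r}$ and
$\|\rho_\tau(L)f\|>t_k\|f\|$. Lemma \ref{l:rho}(i) gives \eqref{dio} if $C_1$ is
large enough.

(ii) Put $e=\ov{G-H}$ and $\delta=\|F^G_\tau-F^H_\tau\|$. Since $\|e\|_s\lesssim1$,
Lemma \ref{l:sob}(i) gives $\|e\|_r\lesssim\|e\|^{1/2}$ and
\begin{equation}\label{c2}
\|e\|_{C^2(M)}\lesssim\|e\|^{1-(d+2)/s}.
\end{equation}
By \eqref{dio} and Lemma \ref{l:lin}(i),
\[
\gamma\|e\|^{1+\ell/s}\lesssim\|T_He\|\lesssim\delta+\|e\|^{2-2(d+2)/s}.
\]
As $s>\ell+2d+4$, the last term can be absorbed when $\|e\|$ is below some
$c_\gamma>0$. This proves the claim in that range.

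It remains to bound $\delta$ from below when $\|e\|\ge c_\gamma$. Condition
\eqref{dio} is closed under convergence of $\tau$ and $C^3$ convergence of $H$,
and both $\C$ and $\C_0$ are compact in $C^3$. If there were no lower bound, we
would therefore find $(G,H,\tau)$ satisfying \eqref{dio}, with $\delta=0$ and
$\|e\|\ge c_\gamma$. The function $b=X_HG\in W^r(M)$ has mean zero, and
$A_\tau b=U_\tau G-G=0$. Hence $T_Hb=0$, and $b=0$ by \eqref{dio}. By
\eqref{comm}, $G-H$ is $\tau$-periodic. This contradicts alias-freeness.
\end{proof}

\subsection{Inversion by a linear problem}

Although $H\mapsto F^H_\tau$ is nonlinear, it can be inverted by linear means in
Euclidean space. Let $M\subset\R^{2d}$ be a closed ball and let $\C$ be of type
(S). Put $\alpha_z(v)=\frac12\langle z,Jv\rangle$ and
$\Lambda h=h-\frac12z\cdot\nabla h$. Cartan's formula gives
$\mathcal L_{X_H}\alpha=d\Lambda H$, and so
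\begin{equation}\label{action}
(F^H_\tau)^*\alpha-\alpha=dS,\qquad S=A_\tau\Lambda H.
\end{equation}
This is the classical action function \cite{MS}. It vanishes outside $M$, so it
can be computed from the map. Given an approximation $\wh F$ of $F^H_\tau$ on $M$,
define
\[
\wh S(z)=\int_{-\infty}^0\big[\mathbf 1_M\,(\wh F^*\alpha-\alpha)(e_1)\big]
(z+te_1)\,dt,\qquad \wh Dh=h\circ\wh F-h,
\]
where $e_1$ is the first basis vector. Functions in $W^s_0(M)$ are extended by
zero.

\begin{theorem}[{\bf Linear reconstruction}]\label{t:lin}
For $0<\delta\le1$ there is a unique $h\in W^s_0(M)$ such that
\begin{equation}\label{linprob}
\tau\langle\Lambda h,f\rangle+\delta^{-4/3}\langle\wh Dh,\wh Df\rangle
+\delta^{2/3}\langle h,f\rangle_s=\langle\wh S,f\rangle
\quad\text{for all }f\in W^s_0(M).
\end{equation}
Given $H\in\C$, $\delta$, and $\gamma>0$, the following holds for all $\tau\in I$
outside a set of measure at most $\gamma$: if
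$\|\wh F-F^H_\tau\|_{C^1(M)}\le\delta$, then $\|h-H\|\le C_\gamma\delta^{1/3}$.
\end{theorem}

The proof is in Appendix \ref{a:lin}.

\section{Structure-preserving estimators and their error analysis}\label{s:est}

In this section, $\C$ is alias-free and $\mu_{\mathbf Z}$ dominates a positive
multiple of the volume on $M$. We use half of the data for a preliminary
estimator and the other half for a kernel ridge regression.

\subsection{Trajectory fitting}

Consider the least squares estimator
\[
h_0\in\mathop{\arg\min}_{h\in\C}\ \sum_{n=1}^N
\big|\mathbf Y^{(n)}-F^h_\tau(\mathbf Z^{(n)})\big|^2.
\]

\begin{corollary}[{\bf Consistency at a fixed step}]\label{c:ls}
For $\gamma,\delta>0$ there is a constant $C$ with the following property. If
$H\in\C_0$ and $\tau$ is $\gamma$-Diophantine for $H$, then with
$\PP_{H,\tau}$-probability at least $1-\delta$,
\[
\|\ov{h_0-H}\|\le CN^{-1/2+2d/s},\qquad\|\ov{h_0-H}\|_{C^2(M)}\le CN^{-1/4}.
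\]
In particular, these rates hold for every $H\in\C_0$ at almost every step.
\end{corollary}

\begin{proof}
Gr\"onwall's inequality gives
$\|F^g_\tau-F^h_\tau\|_\infty\lesssim\|g-h\|_{C^1(P)}$. By Lemmas \ref{l:sob}(iii)
and \ref{l:ls}, applied to the displacements $F^h_\tau-\mathrm{id}$, we have
$\|F^{h_0}_\tau-F^H_\tau\|\le CN^{-\beta}$ with $\beta=\frac{s-1}{2(s-1+d)}$. Now
use Theorem \ref{t:stab} and \eqref{c2}. For $s\ge6d+6$ and $\ell\le2d+1$,
\[
\frac{\beta s}{s+\ell}\ge\frac12-\frac{2d}s,\qquad
\frac{\beta(s-d-2)}{s+\ell}\ge\frac{(6d+5)(5d+4)}{2(7d+5)(8d+7)}>\frac14.
\qedhere
\]
\end{proof}

\subsection{The kernel estimator}

Assume now that $\C$ is of type (S). Let $\Delta\ge0$ be the Laplacian of a metric
whose volume is the Liouville volume. Let $\HK=W^r_0(M)$ if
$\partial M\ne\emptyset$, and let $\HK$ be the mean-zero subspace of $W^r(M)$
otherwise. The form $\langle f,g\rangle_K=\langle f,\Delta^rg\rangle$ extends to
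an inner product on $\HK$ whose norm is equivalent to $\|\cdot\|_r$. This makes
$\HK$ a reproducing kernel Hilbert space, with a Sobolev kernel $K$. We define
\begin{equation}\label{krr}
\wh h_{\lambda,N}=\mathop{\arg\min}_{h\in\HK}\ \frac1N\sum_{n=N+1}^{2N}
\big|T_{h_0}h(\mathbf Z^{(n)})-\widetilde{\mathbf Y}^{(n)}\big|^2
+\lambda\|h\|_K^2,
\end{equation}
where $\widetilde{\mathbf Y}^{(n)}=\mathbf Y^{(n)}-F^{h_0}_\tau(\mathbf Z^{(n)})
+T_{h_0}h_0(\mathbf Z^{(n)})$. This is the regression of \cite{HOY}, with
$J\nabla$ replaced by $T_{h_0}$. The functionals $h\mapsto T_{h_0}h(z)$ are
bounded on $\HK$, so the representer theorem gives
\[
\wh h_{\lambda,N}=\sum_{n>N}\wh{\mathbf c}_n\cdot T_1K(\mathbf Z^{(n)},\cdot),
\qquad
\wh{\mathbf c}=(T_{1,2}K+\lambda N\,\mathrm{Id})^{-1}\widetilde{\mathbf Y}.
\]
Here the subscripts indicate the arguments of $K$ on which $T_{h_0}$ acts, and
$T_{1,2}K$ is evaluated at all pairs of sample points.

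\begin{theorem}[{\bf Convergence rate}]\label{t:rate}
Let $\C$ be an alias-free class of type {\rm(S)} and let
$\lambda=N^{-(s+4d)/(2s+6d)}$. For each $\delta>0$ there is a constant $C$ such
that, for all large $N$,
\[
\sup_{H\in\C}\ \PP_H\Big(\big\|\ov{\wh h_{\lambda,N}-H}\big\|
>C\,N^{-\frac{s+d}{2s+6d}}\Big)\le\delta.
\]
\end{theorem}

The proof, in Appendix \ref{a:rate}, averages over $\tau$ twice. The Wegner
estimate controls the variance, and Lemma \ref{l:rho}(iii) controls the bias. No
coercivity condition is needed, nor any source condition involving the
observation operator.

\section{Lower bounds}\label{s:low}

In this section, $\mu_{\mathbf Z}$ has a bounded density on $M$, estimators may
depend on $\tau$, and $\T=\R/2\pi\Z$.

\subsection{Optimality of the rate}

\begin{definition}
A {\bf $p$-frequency chart} is a copy of $\mathcal O=\T^p\times[-3,3]^{2d-p}$ in
the interior of $M$, with coordinates $(\theta,y)$ in which the Liouville density
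is constant and $X_{y_1}=v\cdot\partial_\theta$. Here $v\in\R^p$ is constant and
$|k\cdot v|\ge c|k|^{1/2-p}$ for some $c>0$ and all $k\in\Z^p\setminus\{0\}$.
\end{definition}

Almost every $v$ satisfies the last condition. Every $M$ contains a
$d$-frequency chart: take action-angle variables in a Darboux ball, and let $y$
be a suitable affine function of the actions. For a $(2d-1)$-frequency chart,
take $M=\T^{2d-1}\times\T$ with a constant symplectic form whose contraction with
$v\cdot\partial_\theta$ is $dy_1$. We call these the Zehnder--Herman tori.

\begin{theorem}[{\bf Minimax lower bound}]\label{t:low}
Let $\mathcal O$ be a $p$-frequency chart, $q=p+1$, and $B>0$. Let $\C$ consist of
the functions supported in $\mathcal O$ with $\|h\|_s\le B$. There is $c>0$ such
that, for all large $N$ and every estimator $\wh h$,
\[
\sup_{H\in\C}\ \PP_H\Big(\big\|\ov{\wh h-H}\big\|\ge
c\,N^{-\frac{2s+q}{4s+6q}}\Big)\ge\frac18.
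\]
\end{theorem}

The proof is in Appendix \ref{a:low}. This class is alias-free by Proposition
\ref{p:free}(ii), and for $q=2d$ the exponent is that of Theorem \ref{t:rate}.
Hence {\it the minimax rate for this class is exactly $N^{-(s+d)/(2s+6d)}$ on
every surface, and on the Zehnder--Herman tori of every dimension}.

\subsection{Learning without the symplectic structure}

Let $\mathcal X_B$ be the set of vector fields supported in $M$ with
$\|X\|_{C^s}\le B$. Define $\PP_X$ as before, using the flow of $X$ in
\eqref{data}.

\begin{theorem}[{\bf The need for structure preservation}]\label{t:sep}
For any $M$, $I$, and $B>0$, there are $c,C>0$ such that the following hold.
\begin{description}
\item[(i)] For every $N$ and every estimator $\wh X$,
\[
\sup_{X\in\mathcal X_B}\PP_X\big(\|\wh X-X\|\ge c\big)\ge\tfrac14.
\]
This remains true if the entire time-$\tau$ map is observed without noise.
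\item[(ii)] Let $d\ge3$. For each large $N$ there is a smooth Hamiltonian $H_N$,
with $X_{H_N}\in\mathcal X_B$, such that for every estimator $\wh X$,
\[
\sup_X\ \PP_X\big(\|\wh X-X\|\ge(\log N)^{-C}\big)\ge\tfrac14.
\]
The supremum is over those $X\in\mathcal X_B$ that conserve both $H_N$ and the
Liouville volume, and that equal $X_{H_N}$ near its zeros.
\end{description}
\end{theorem}

The proof is in Appendix \ref{a:sep}. For comparison, let $M\subset\R^{2d}$ be a
ball. The vector field of a Hamiltonian supported in $M$ is learned to accuracy
$\epsilon$ from $O(\epsilon^{-4})$ observations, by Corollary \ref{c:ls}. If
$d\ge3$ and only conservation of volume and energy is known, at least
$\exp(\epsilon^{-1/C})$ observations are needed. With no structure, no number of
observations suffices.

\section{Conclusion}

A small sampling step is not needed to learn a confined Hamiltonian system. At
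almost every step the only ambiguity is a circle symmetry. Once it is excluded,
the Hamiltonian is recovered at a rate that approaches $N^{-1/2}$ as the
smoothness grows. Conservation of volume and energy alone does not give any
polynomial rate.

Several questions remain open. For domains in $\R^{2d}$ with $d\ge2$, our lower
bound has $q=d+1$ while our upper bound corresponds to $q=2d$, so the exact
exponent there is not determined. The constant in Theorem \ref{t:stab}(ii) comes
from compactness and is not explicit. The preliminary estimator solves a
nonconvex problem, while the linear method of Theorem \ref{t:lin} has a weaker
guarantee, and neither has been tested numerically. Finally, as in \cite{HOY}, the
initial states are observed exactly, and noise in them is not covered.

\appendix

\section{Auxiliary results}

\begin{lemma}[Sobolev spaces in dimension $2d$ \cite{AF,ET}]\label{l:sob}\
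\begin{description}
\item[(i)] $\|f\|_r\lesssim\|f\|^{1/2}\|f\|_{2r}^{1/2}$, and
$\|f\|_{C^j(M)}\lesssim\|f\|^{1-(j+d)/k}\|f\|_k^{(j+d)/k}$ for $k>j+d$.
\item[(ii)] The $j$th singular value of the embedding $W^r(M)\to L^2(M)$ is
$O(j^{-r/(2d)})$.
\item[(iii)] The logarithm of the $\epsilon$-covering number of $\C$ in $C^1$ is
$O(\epsilon^{-2d/(s-1)})$.
\end{description}
\end{lemma}

\begin{lemma}[{Least squares \cite[Section 3.4.3]{VW}}]\label{l:ls}
Consider regression with IID design and Gaussian noise over a uniformly bounded
class that contains the truth. Suppose that the logarithm of its
$\epsilon$-covering number in the uniform norm is at most $A\epsilon^{-a}$, with
$0<a<2$. Then, with probability at least $1-\delta$, the least squares estimator
has $L^2(\mu_{\mathbf Z})$ error at most $CN^{-1/(2+a)}$. The constant depends only
on $A,a,\sigma,\delta$, and the uniform bound.
\end{lemma}

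The result applies to $\R^m$-valued functions, with a constant depending also on
$m$, because the empirical process in its proof is then a sum of $m$ scalar ones.

\begin{lemma}\label{l:design}
Let $\mu_{\mathbf Z}$ be as in Section \ref{s:est} and let $1/N\le\lambda\le1$. Put
$\|g\|_N^2=\frac1N\sum_{n>N}|(\mathbf 1_Mg)(\mathbf Z^{(n)})|^2$. With probability
tending to one,
$\|g\|^2\lesssim\|g\|_N^2+\lambda\|g\|_{r-1}^2$ for all $g\in W^{r-1}(M)$.
\end{lemma}

\begin{proof}
Give $W^{r-1}(M)$ the squared norm
$\|g\|^2_{L^2(M,\mu_{\mathbf Z})}+\lambda\|g\|^2_{r-1}$. By Lemma \ref{l:sob}(i),
point evaluations have squared norm $\lesssim\lambda^{-d/(r-1)}$. The difference
between the empirical and the true covariance operators thus has mean squared
Hilbert--Schmidt norm $\lesssim N^{-1}\lambda^{-2d/(r-1)}$. This tends to zero,
since $r-1>2d$. When that difference has norm at most $1/2$, we get
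$\|g\|^2_{L^2(M,\mu_{\mathbf Z})}\le2\|g\|_N^2+\lambda\|g\|^2_{r-1}$.
\end{proof}

\begin{lemma}[{Two-point bound \cite[Chapter 2]{Tsy}}]\label{l:two}
Fix $\tau$. Let two parameters at distance at least $2b$ have time-$\tau$ maps $F$
and $F'$. For any estimator, the two probabilities of an error of at least $b$ add
up to at least $1-(N/2\sigma^2)^{1/2}\|F-F'\|_{L^2(\mu_{\mathbf Z})}$.
\end{lemma}

\section{Proofs of the remaining theorems}

\subsection{Proof of Theorem \ref{t:lin}}\label{a:lin}

Integration by parts gives $\langle\Lambda f,f\rangle=(1+d/2)\|f\|^2$ on
$W^s_0(M)$. The bilinear form $\mathfrak a$ on the left of \eqref{linprob} is
therefore coercive, and the Lax--Milgram theorem gives existence and uniqueness.

Put $e=h-H$, $\mathcal E=\mathfrak a(e,e)^{1/2}$, and $t=\delta^{2/3}$. By
\eqref{action},
\[
\mathcal E^2=\langle\wh S-S,e\rangle-t^{-2}\langle\wh DH,\wh De\rangle
-t\langle H,e\rangle_s+\langle(A_\tau-\tau)\Lambda H,e\rangle.
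\]
We have $\|\wh S-S\|\lesssim\delta$, and $\|\wh DH\|\lesssim\delta$ by conservation
of energy. So the first three terms are $O(\delta^{1/3}\mathcal E)$. For the last
one we use
\[
\frac{|a_\tau(\omega)-\tau|^2}{1+t^{-2}|e^{i\tau\omega}-1|^2}
\lesssim\frac1{1+t^{-2}\rho_\tau(\omega)^2}.
\]
Indeed, $|a_\tau(\omega)-\tau|\lesssim|e^{i\tau\omega}-1|$ if $|\tau\omega|\le\pi$,
and $\rho_\tau(\omega)\lesssim|e^{i\tau\omega}-1|$ otherwise. By the
Cauchy--Schwarz inequality, Lemma \ref{l:rho}(iii), and Markov's inequality,
\[
|\langle(A_\tau-\tau)\Lambda H,e\rangle|
\le C_\gamma t^{1/2}\big(\|e\|+t^{-1}\|U_\tau e-e\|\big)
\]
outside a set of steps of measure at most $\gamma$, which does not depend on
$\wh F$. Finally,
$\|U_\tau e-e\|\le\|\wh De\|+C\delta\|e\|_s\lesssim t\mathcal E$. Hence
$\|e\|\lesssim\mathcal E\le C_\gamma\delta^{1/3}$. \qed

\subsection{Proof of Theorem \ref{t:rate}}\label{a:rate}

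If $\partial M=\emptyset$, replace $H$ by $\ov H$. Then $H\in\HK$ and
$\langle H,f\rangle_K=\langle\psi,\ov f\rangle$ for all $f\in\HK$, where
$\psi=\Delta^rH$ has mean zero and $\|\psi\|\lesssim1$. Define $R$ and $t_*$ by
\[
N^{1/2}=R^{s+3d},\qquad t_*=R^{-2d},\qquad\text{so that}\quad
\lambda=t_*^2R^{-2r}.
\]
We work on the intersection of finitely many events. By enlarging the constants
and $N$, the probability of each can be made as close to one as desired, uniformly
in $H$. By Theorem \ref{t:stab}(i) and Corollary \ref{c:ls}, we may assume that
$\|\ov{h_0-H}\|_{C^2(M)}\lesssim N^{-1/4}$. Introduce on $\HK$ the quadratic forms
\[
Q(f)=\|\rho_\tau(L)\ov f\|^2+\lambda\|f\|_K^2,\qquad
\wh Q(f)=\|T_{h_0}f\|_N^2+\lambda\|f\|_K^2.
\]
Note that $T_{h_0}f$ vanishes outside $M$.

\medskip\noindent{\bf Step 1: Spectral bounds.}
Let $t_1^{-1}\ge t_2^{-1}\ge\cdots$ be the singular values of the compact
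injection $f\mapsto\ov f$ from $(\HK,Q)$ to $L^2(M)$, and let
$n(t)=\#\{j:t_j\le t\}$. We have $Q(f)\le t^2\|\ov f\|^2$ on a subspace of
dimension $n(t)$. Hence $n(t)\le n_\tau\big(t,(Ct\lambda^{-1/2})^{1/r}\big)$, and
Proposition \ref{p:weg} gives
\[
\int_In(t)\,d\tau\lesssim t\,(t\lambda^{-1/2})^{2d/r}=(t/t_*)^{1+2d/r}.
\]
For small $c$ we may therefore assume that $n(ct_*)=0$. Then
$\sum_jt_j^{-2}=2\int_{ct_*}^\infty n(t)t^{-3}dt$. This integral has mean
$O(t_*^{-2})$, because $2d/r<1$. Using Markov's inequality and Lemma
\ref{l:rho}(iii), we may assume that
\begin{equation}\label{spec}
\|\ov f\|^2\lesssim t_*^{-2}Q(f),\qquad\sum_jt_j^{-2}\lesssim t_*^{-2},\qquad
\langle(1+t_*^{-2}\rho_\tau(L)^2)^{-1}\psi,\psi\rangle\lesssim t_*.
\end{equation}

\medskip\noindent{\bf Step 2: Comparison of the two forms.}
Since $H$ is bounded in $C^{r+1}$, Lemma \ref{l:lin}(ii) gives
$\|T_Hf\|_{r-1}\lesssim\|f\|_K$. Lemmas \ref{l:rho}(i), \ref{l:design}, and
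\ref{l:lin}(iii) then yield
\[
Q(f)\lesssim\|T_Hf\|_N^2+\lambda\|f\|_K^2
\lesssim\wh Q(f)+N^{-1/2}\|\ov f\|^2_{C^2(M)}.
\]
By Lemma \ref{l:sob}(i) and \eqref{spec},
\[
\|\ov f\|_{C^2(M)}\lesssim R^{d+2}\big(\|\ov f\|+R^{-r}\|f\|_K\big)
\lesssim R^{3d+2}Q(f)^{1/2}.
\]
As $N^{-1/2}R^{6d+4}=R^{3d+4-s}\to0$, we conclude that $Q\lesssim\wh Q$ for
large $N$.

\medskip\noindent{\bf Step 3: Bias.}
By Lemma \ref{l:lin}(i),
$\widetilde{\mathbf Y}^{(n)}=T_{h_0}H(\mathbf Z^{(n)})+\zeta^{(n)}
+\boldsymbol\varepsilon^{(n)}$ with $|\zeta^{(n)}|\lesssim N^{-1/2}$. The normal
equations of \eqref{krr} show that $\wh h_{\lambda,N}-H=e_1+e_2$, where
\[
\wh Q(e_1,f)=\langle\zeta,T_{h_0}f\rangle_N-\lambda\langle\psi,\ov f\rangle,
\qquad\wh Q(e_2,f)=\langle\boldsymbol\varepsilon,T_{h_0}f\rangle_N
\]
for all $f\in\HK$. The Cauchy--Schwarz inequality and \eqref{spec} give
\[
|\langle\psi,\ov f\rangle|\lesssim t_*^{1/2}
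\big(\|\ov f\|^2+t_*^{-2}\|\rho_\tau(L)\ov f\|^2\big)^{1/2}
\lesssim t_*^{-1/2}Q(f)^{1/2}.
\]
Take $f=e_1$ and note that $\lambda t_*^{-1/2}=N^{-1/2}$. It follows that
$\wh Q(e_1)\lesssim N^{-1}$, and so $\|\ov{e_1}\|\lesssim t_*^{-1}N^{-1/2}$.

\medskip\noindent{\bf Step 4: Variance.}
Condition on $\tau$, the design, and the first half of the data. If a functional
$l$ is represented as $l=\wh Q(\cdot,g)$, then
$l(e_2)=\langle\boldsymbol\varepsilon,T_{h_0}g\rangle_N$. Hence
\[
\mathbb E\,l(e_2)^2\le\frac{\sigma^2}N\wh Q(g)
=\frac{\sigma^2}N\sup_{f\ne0}\frac{l(f)^2}{\wh Q(f)}
\lesssim\frac1N\sup_{f\ne0}\frac{l(f)^2}{Q(f)}.
\]
Sum this over $l(f)=\langle\ov f,u\rangle$, with $u$ running through an orthonormal
basis of $L^2(M)$. We get
$\mathbb E\|\ov{e_2}\|^2\lesssim N^{-1}\sum_jt_j^{-2}\lesssim N^{-1}t_*^{-2}$.
Markov's inequality completes the proof, since
$t_*^{-1}N^{-1/2}=R^{-s-d}=N^{-(s+d)/(2s+6d)}$. \qed

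\subsection{Proof of Theorem \ref{t:low}}\label{a:low}

We perturb an integrable system with a very weak twist. The twist is chosen so
that, at many steps, one of about $R^q$ orthogonal perturbations is almost
invisible.

\medskip\noindent{\bf Step 1: The family.}
Let $R=\lceil N^{1/(2s+q+2q)}\rceil$, so that $R^{s+3q/2}\asymp N^{1/2}$. Let
$\chi(y)$ be a cutoff supported in $(-3,3)^{2d-p}$ and equal to one near
$[-2,2]^{2d-p}$. Put
\[
H_0=a_0\chi(y)\big(y_1+\tfrac12\eta y_1^2\big),\qquad
\eta=\frac{2\pi R^{-q}}{\tau_0a_0\epsilon}.
\]
Here $a_0>0$ is fixed so that $\|H_0\|_s\le B/2$ whenever $\eta\le1$, and the
constant $\epsilon>0$ is chosen in Step 2. For $|y|_\infty\le2$, the flow of $H_0$
fixes $y$ and multiplies $e^{ik\cdot\theta}$ by $e^{it\omega_k(y_1)}$, where
$\omega_k(y_1)=a_0(k\cdot v)(1+\eta y_1)$.

Let $\beta\neq0$ be smooth and supported in $(-\frac12,\frac12)$. For $k\in\Z^p$
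with $|k|_\infty\le R$ and $k\cdot v\ge\epsilon R$, and for integers $|j|\le R$,
set
\[
f_{kj}=R^{1/2}\cos(k\cdot\theta)\,\beta(Ry_1-j)\prod_{i\ge2}\beta(y_i).
\]
These $O(R^q)$ functions have mean zero and norm of order one. They are pairwise
orthogonal, and remain so after any coordinate derivative is applied. For signs
$\xi_{kj}=\pm1$, put
\[
H_\xi=H_0+c_1R^{-s-q/2}\sum_{k,j}\xi_{kj}f_{kj}.
\]
Then $\|H_\xi-H_0\|_s\lesssim c_1$ and $\|H_\xi-H_0\|\lesssim c_1R^{-s}$. Thus
$H_\xi\in\C$ for small $c_1$, and $\|H_\xi-H_0\|_{C^2}\lesssim c_1R^{-(s-d-2)}$.

\medskip\noindent{\bf Step 2: An almost invisible mode.}
By the pigeonhole principle, for each $\tau$ there is $k\neq0$ with
$|k|_\infty\le R$, $k\cdot v>0$, and
$\dist(\tau a_0k\cdot v,2\pi\Z)\le2\pi R^{-p}$. For large $R$, the condition on $v$
shows that the nearest multiple of $2\pi$ is not zero. Hence
$\rho_\tau(a_0k\cdot v)\le2\pi R^{-p}$. There are $O(\epsilon R^p)$ vectors with
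$|k|_\infty\le R$ and $|k\cdot v|<\epsilon R$. By Lemma \ref{l:rho}(ii), they
account for a set of steps of measure $O(\epsilon)$. Fix $\epsilon$ so that this
measure is at most $|I|/2$.

At every other step, $k\cdot v\ge\epsilon R$. By the choice of $\eta$, there is
then $y_*\in[-1,1]$ with $\tau\omega_k(y_*)\in2\pi\Z$. Choose $j$ with
$|j/R-y_*|\le1/R$. On the support of $f_{kj}$ we have $\omega_k\asymp R$,
$|\omega_k'|\lesssim R\eta$, and $|e^{i\tau\omega_k}-1|\lesssim\eta$. So the
multiplier $a_\tau(\omega_k(y_1))$ is $O(\eta/R)$ there, and its derivative is
$O(\eta)$. Consequently,
\[
\|T_{H_0}f_{kj}\|\lesssim\|\nabla A_\tau f_{kj}\|\lesssim\eta\lesssim R^{-q}.
\]

\medskip\noindent{\bf Step 3: Testing.}
Fix such a step, and let $\xi'$ be $\xi$ with the sign $\xi_{kj}$ reversed. Lemma
\ref{l:lin}(i), applied at $H_0$, gives
\[
\|F^{H_\xi}_\tau-F^{H_{\xi'}}_\tau\|
\lesssim c_1R^{-s-3q/2}+c_1^2R^{-2(s-d-2)}\lesssim c_1N^{-1/2},
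\]
because $q\le2d$ and $s\ge5d+4$. The two maps agree outside $M$, and
$\|\ov{H_\xi-H_{\xi'}}\|\asymp c_1R^{-s-q/2}$. For small $c_1$, Lemma \ref{l:two}
shows that the two probabilities of an error of at least $cR^{-s-q/2}$ add up to
at least $1/2$. Their average over all $\xi$ is thus at least $1/4$, and the
further average over $\tau\in I$ is at least $1/8$. The family $(H_\xi)$ does not
depend on $\tau$, so one of its members satisfies the stated bound. \qed

\subsection{Proof of Theorem \ref{t:sep}}\label{a:sep}

We first convert invisible perturbations that depend on $\tau$ into a prior that
does not.

\begin{lemma}\label{l:prior}
Let $X\in\mathcal X_{B/2}$, and let $\mathcal V$ be a closed space of $C^s$ vector
fields supported in $M$. Let $Y_\tau\in\mathcal V$ depend smoothly on
$\tau\in[\tau_0/2,2\tau_1]$, with $\|\partial_\tau^jY_\tau\|_{C^s}\le1$ for $j\le4$.
Suppose that, for all $\tau\in I$, $V\in\mathcal V$, and $\epsilon\in[0,1]$,
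\[
\|Y_\tau\|\ge b,\qquad
\|F_\tau^{X+V+\epsilon Y_\tau}-F_\tau^{X+V}\|_\infty\le\sigma(32N)^{-1/2}.
\]
Then for every estimator there is $V\in\mathcal V\cap\mathcal X_{B/2}$ with
$\PP_{X+V}(\|\wh X-X-V\|\ge cb)\ge1/4$, where $c>0$ depends only on $B$ and $I$.
\end{lemma}

\begin{proof}
A cutoff and a Fourier expansion in $\tau$ give
$Y_\tau=\sum_{n\ge1}e_n(\tau)V_n$ on $I$, with $e_n$ real, $|e_n|\le1$,
$V_n\in\mathcal V$, and $\|V_n\|_{C^s}\lesssim n^{-4}$. Put
$V_\xi=c_2\sum_nn^2\xi_nV_n$. Choose $c_2\in(0,1]$ so that
$V_\xi\in\mathcal X_{B/2}$ whenever $\sup_n|\xi_n|\le2$.

Let the $\xi_n$ be independent and uniform on $[-1,1]$. For fixed $\tau$, set
$\xi'_n=\xi_n+e_n(\tau)/(8n^2)$, so that $V_{\xi'}=V_\xi+c_2Y_\tau/8$. The laws of
$\xi$ and $\xi'$ are at total variation distance at most
$\sum_n1/(16n^2)\le1/8$. Let $\pi(\xi)$ be the probability of an error of at least
$c_2b/16$ under $X+V_\xi$ at the step $\tau$. Lemma \ref{l:two} gives
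$\pi(\xi)+\pi(\xi')\ge7/8$. Hence $2\,\mathbb E\pi(\xi)+1/8\ge7/8$. Averaging over
$\tau$ proves the lemma.
\end{proof}

Multiplying all vector fields by a constant amounts to rescaling $I$. It therefore
suffices to prove the theorem for all $I$ and one value of $B$ independent of $I$.

\medskip\noindent{\bf The common construction.}
Let $X_0$ be a vector field on a base $\mathcal B$ with a coordinate $\theta$. Let
$\sG,\sU$ be vector fields on a closed manifold $\mathcal F$, with
$[\sG,\sU]=\sU$. Put $X=X_0+\sin\theta\,\sG$ on $\mathcal B\times\mathcal F$. Since
$(F^{\sG}_c)^*\sU=e^c\sU$, for any function $a$ on the base the time-$\tau$ map of
$X+a\sU$ is
\begin{equation}\label{skew}
(z,\zeta)\mapsto\big(z_\tau,\,F^{\sG}_{C_\tau}F^{\sU}_{\phi}(\zeta)\big),\qquad
C_t=\int_0^t\sin\theta(z_{t'})\,dt',\qquad
\phi=\int_0^\tau a(z_t)e^{C_t}dt,
\end{equation}
where $z_t$ is the orbit of $X_0$. Note that $\phi$ is linear in $a$. Suppose that
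$X_0u=1$ and $X_0w=-w\sin\theta$ along the orbit segment. Then $w(z_t)e^{C_t}$ is
constant, and therefore
\begin{equation}\label{null}
a=w\cos(2\pi u/\tau)\quad\text{gives}\quad\phi=0.
\end{equation}
In both examples below, $\mathcal B\times\mathcal F$ is a compact invariant set in
the interior of $M$, and $X$ is cut off outside a neighborhood of it. We take
$\mathcal V=\{a\sU:a\in C^s,\ \operatorname{supp}a\subset\mathcal B\}$. These
perturbations do not change the flow outside $\mathcal B\times\mathcal F$.

\medskip\noindent{\bf Proof of (i).}
Take $\mathcal F=\T$, with $\sG=\sin\zeta\,\partial_\zeta$ and
$\sU=(1-\cos\zeta)\partial_\zeta$. Take
$\mathcal B=[-\frac\pi2,\frac\pi2]\times[-1,1]^{2d-2}$, with coordinates
$(\theta,x)$, and $X_0=\cos^2\theta\,\partial_\theta$. A neighborhood of
$\mathcal B\times\T$ is an annulus times a cube, so it embeds in $M$. With a bump
function $\beta$ in the cube, set
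\[
u=\tan\theta,\qquad w=\beta(x)e^{-1/\cos\theta},\qquad
Y_\tau=c\,w\cos(2\pi u/\tau)\,\sU.
\]
The factor $e^{-1/\cos\theta}$ makes $Y_\tau$ and its $\tau$-derivatives flat at
$\theta=\pm\pi/2$, so they extend smoothly by zero. By \eqref{null}, adding a
multiple of $Y_\tau$ to $X+V$ leaves the time-$\tau$ map unchanged. Lemma
\ref{l:prior} applies with $b$ independent of $N$. Since the maps are equal, its
proof also applies when the whole map is observed.

\medskip\noindent{\bf Proof of (ii).}
Let $\Sigma$ be a closed oriented surface of curvature $-1$, and let $\mathcal F$
be its unit cotangent bundle. Let $\sG$ generate the geodesic flow, and let $\sU$
generate the horocycle flow for which $[\sG,\sU]=\sU$. Both preserve the volume of
$\mathcal F$. Write the length of a covector as $2+g$. This identifies the region
$|g|\le1$ of $T^*\Sigma$ with $\mathcal F\times[-1,1]$, and there $X_g=\sG$.
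Consider the compact symplectic manifold with corners
\[
\{|g|\le1\}\times\{(\theta,y)\in\T\times[-3,3]\}\times
\{x\in\R^{2d-6}:|x|\le2\}.
\]
The middle annulus embeds symplectically in the strip $T^*(-1,1)$. Also,
$T^*\Sigma\times T^*(-1,1)$ is the cotangent bundle of a tubular neighborhood of a
smooth copy of $\Sigma$ in $\R^3$. So the product embeds symplectically in
$\R^{2d}$. A dilation, which only multiplies the symplectic form by a constant,
places it in a Darboux ball in $M$.

For large $R$, let $H_N=y/R+g\sin\theta$, multiplied by a fixed cutoff equal to one
near $\{|y|\le2,\ |g|\le\frac12,\ |x|\le1\}$. The field $X=X_{H_N}$ is bounded in
$C^s$, uniformly in $R$. Where the cutoff equals one,
\[
X=X_0+\sin\theta\,\sG,\qquad X_0=R^{-1}\partial_\theta-g\cos\theta\,\partial_y.
\]
The functions $\kappa=y+Rg\sin\theta$, $g$, and $x$ are conserved by $X_0$. We take
$\mathcal B=\{|\kappa|\le1,\ |Rg|\le1,\ |x|\le1\}$, over which $|y|\le2$ and
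$X\ne0$. Every field $a\sU\in\mathcal V$ is divergence free and annihilates $H_N$.
So every $X+V$ has the properties required in (ii).

Let $\beta$ be a bump function supported in $(-1,1)$ with $\beta(0)=1$. Let $\chi$
be supported in $(-3,3)$ and equal to one on $[-2,2]$. For $\theta\in(-\pi,\pi)$,
set
\[
u=R\theta,\qquad w=\beta(\kappa)\beta(Rg)\beta(|x|^2)\,e^{R(\cos\theta-1)},\qquad
Y_\tau=R^{-C_1}\chi(\theta)\,w\cos(2\pi u/\tau)\,\sU.
\]
Each derivative costs at most a fixed power of $R$, so the derivative bounds in
Lemma \ref{l:prior} hold for a suitable constant $C_1$. Integration over the region
$|\theta|,|g|\le c/R$, $|y|,|x|\le c$ gives $\|Y_\tau\|\ge R^{-C_2}$.

Consider an orbit segment of duration $\tau$ in $\mathcal B$. If it stays in
$\{|\theta|\le2\}$, then $Y_\tau$ contributes nothing to $\phi$, by \eqref{null}.
Otherwise, for $R\ge\tau_1$ it stays in $\{|\theta|\ge1\}$, where
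$|\chi w|\lesssim e^{-R/3}$. By \eqref{skew}, adding $\epsilon Y_\tau$ thus changes
the time-$\tau$ map by $O(e^{-R/3})$, uniformly in $V$. Take $R=3\log N$. For large
$N$, Lemma \ref{l:prior} applies with $b=(3\log N)^{-C_2}$. \qed

\begin{thebibliography}{99}\footnotesize
\bibitem{AF} R.~A. Adams and J.~J.~F. Fournier. {\it Sobolev Spaces}. Second
edition, Academic Press, 2003.
\bibitem{DM} M. David and F. M\'ehats. Symplectic learning for Hamiltonian neural
networks. {\it J. Comput. Phys.} 494 (2023), 112495.
\bibitem{Davies} E.~B. Davies. Semi-classical states for non-self-adjoint
Schr\"odinger operators. {\it Comm. Math. Phys.} 200 (1999), 35--41.
\bibitem{ET} D.~E. Edmunds and H. Triebel. {\it Function Spaces, Entropy Numbers,
Differential Operators}. Cambridge University Press, 1996.
\bibitem{HNN} S. Greydanus, M. Dzamba, and J. Yosinski. Hamiltonian neural
networks. {\it NeurIPS}, 2019.
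\bibitem{HEH} R. Herkert, T. Ehring, and B. Haasdonk. Symplecticity-preserving
prediction of Hamiltonian dynamics by generalized kernel interpolation.
arXiv:2601.18364.
\bibitem{Herman} M.~R. Herman. Exemples de flots hamiltoniens dont aucune
perturbation en topologie $C^\infty$ n'a d'orbites p\'eriodiques sur un ouvert de
surfaces d'\'energies. {\it C. R. Acad. Sci. Paris} 312 (1991), 989--994.
\bibitem{HMOV} J. Hu, D. Mart\'in de Diego, J.-P. Ortega, and M. Vaquero. Learning
Hamiltonians from trajectory data with kernel methods. arXiv:2610.17835.
\bibitem{HOY} J. Hu, J.-P. Ortega, and D. Yin. A structure-preserving kernel method
for learning Hamiltonian systems. arXiv:2403.10070.
\bibitem{LP} C.~H. Leung and P.~E. Par\'e. Spectral flow learning theory:
finite-sample guarantees for vector-field identification. arXiv:2509.25000.
\bibitem{MS} D. McDuff and D. Salamon. {\it Introduction to Symplectic Topology}.
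Third edition, Oxford University Press, 2017.
\bibitem{NGW} R. Nickl, S. van de Geer, and S. Wang. Convergence rates for
penalized least squares estimators in PDE constrained regression problems.
{\it SIAM/ASA J. Uncertain. Quantif.} 8 (2020), 374--413.
\bibitem{OO} C. Offen and S. Ober-Bl\"obaum. Symplectic integration of learned
Hamiltonian systems. {\it Chaos} 32 (2022), 013122.
\bibitem{PP} M. Petrica and I. Popescu. Generic local identifiability for ODE
inverse problems from discrete observations. arXiv:2408.14616.
\bibitem{PS} C. Pugh and M. Shub. Ergodic elements of ergodic actions.
{\it Compositio Math.} 23 (1971), 115--122.
\bibitem{Schaback} R. Schaback. Improved error bounds for scattered data
interpolation by radial basis functions. {\it Math. Comp.} 68 (1999), 201--216.
\bibitem{Sch} C. Sch\"otz. Nonparametric estimation of ordinary differential
equations: snake and stubble. arXiv:2407.14989.
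\bibitem{SS} C. Sch\"otz and M. Siebel. Lower bounds for nonparametric estimation
of ordinary differential equations. arXiv:2407.14993.
\bibitem{Tsy} A.~B. Tsybakov. {\it Introduction to Nonparametric Estimation}.
Springer, 2009.
\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. {\it Weak Convergence and
Empirical Processes}. Springer, 1996.
\bibitem{Wegner} F. Wegner. Bounds on the density of states in disordered systems.
{\it Z. Phys. B} 44 (1981), 9--15.
\bibitem{Yorke} J.~A. Yorke. Periods of periodic solutions and the Lipschitz
constant. {\it Proc. Amer. Math. Soc.} 22 (1969), 509--512.
\bibitem{Zehnder} E. Zehnder. Remarks on periodic solutions on hypersurfaces. In
{\it Periodic Solutions of Hamiltonian Systems and Related Topics}, Reidel, 1987.
\bibitem{Zeng} Z. Zeng, Z. Yue, A. Mauroy, J. Gon\c{c}alves, and Y. Yuan. A sampling
theorem for exact identification of continuous-time nonlinear dynamical systems.
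arXiv:2204.14021.
\end{thebibliography}
\end{document}
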